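# A Short Proof of the Gaussian Limit for Relevant Document Scores, under a Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Arampatzis and van Hameren [1] model relevant documents by an elliptical distribution in $m$ dimensions. Their main theorem says that the normalized score has a Gaussian limit, and they add that the corrections are of order $1/m$. Their argument needs the ratio of the normalizing factors in dimensions $m$ and $m+2$ to tend to 1, and to be $1+O(1/m)$ for the rate.

We give short proofs of both conclusions under these two ratio conditions. The limit is read off from an exact formula for all moments, obtained by one change of variables. The rate, in total variation, follows from using Stein's equation twice.

In [1] the ratio conditions are deduced from an upper bound on the growth of the normalizing integrals. This step is invalid, and we show by example that the theorem as printed is false. The first ratio condition is in fact necessary, so our proof covers every case in which the stated limit holds. A two-sided growth bound implies both conditions.

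## 1. INTRODUCTION

A filtering system accepts a document when its score exceeds a threshold, and a good threshold can be computed from a model of the scores. The method of [1] takes the scores of relevant documents to be Gaussian. It supports this choice by a limit theorem for long queries [1, Theorem 2].

We show that this limit has a simple cause. Up to an explicit factor, the $2r$-th moment of the score in dimension $m$ is the normalizing integral of the same model in dimension $m+2r$. The moments therefore become Gaussian as soon as these integrals vary regularly enough with the dimension.

Some regularity has to be assumed. The growth bound printed in [1] does not suffice, so the theorem cannot be proved in its literal form. We prove it under the condition that the original argument actually uses, and show that this condition cannot be weakened.

## 2. PROVING GAUSSIAN LIMITS

### 2.1 The Model and Its Hypothesis

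Let $f:[0,\infty)\to[0,\infty)$ be a measurable function, called the *generator*. We work throughout under the assumption that

ASSUMPTION 1. *the integrals $\nu_m:=\int_{\mathbb R^m}f(\|x\|^2)\,dx$ are positive and finite for all $m\ge1$, and a relevant document $\omega\in\mathbb R^m$ has density*

$$\frac{|\det U_m|}{\nu_m}\,f\big(\|U_m(\omega-q')\|^2\big)$$

*for some invertible matrix $U_m$ and center $q'\in\mathbb R^m$.*

For $m\ge3$ and a nonzero query $q\in\mathbb R^m$, the normalized score of [1] is

$$\sigma_m:=\alpha_m\frac{\langle q,\omega-q'\rangle}{\|V_mq\|},\qquad V_m:=(U_m^{-1})^T,\qquad \alpha_m:=\sqrt{2\pi\frac{\nu_{m-2}}{\nu_m}}. \tag{1}$$

Let $Z$ be a standard Gaussian variable. Theorem 2 of [1] asserts that $\sigma_m\to Z$ in distribution under the *growth bound*

$$\nu_m=O\big((m!)^k\big)\quad\text{for some }k. \tag{2}$$

Growth enters the original argument only through the ratio

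$$a_m:=\frac{\alpha_m^2}{\alpha_{m+2}^2}=\frac{\nu_{m-2}\,\nu_{m+2}}{\nu_m^2}.$$

Specifically, the limit and the rate are derived, respectively, from the *ratio conditions*

$$a_m\to1, \tag{3}$$

$$a_m=1+O(1/m). \tag{4}$$

These are Eqs.(44) and (50) of [1], and we take them as our hypotheses. Their relation to growth is settled in Sec.5.

### 2.2 Earlier Methods

The argument in [1] writes the score density in spherical coordinates and differentiates it, treating $f'$ as a distribution where needed. An integration by parts and a gamma function identity then give a differential relation between dimensions $m$ and $m-2$. The limit is taken in this relation, although the existence of a limiting density is not established.

The shortest earlier route known to us is the classical one. It factors a spherical vector into a radius and an independent uniform direction. One proves a Gaussian limit for a coordinate of the direction (see [6]), proves that the radius concentrates, and combines the two.

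Bobkov, Chistyakov and Götze [4] obtain the order $1/m$ along this route. For a spherical vector $\xi$ with $\mathsf E\|\xi\|^2=m$, they bound a weighted total variation distance between $\xi_1$ and $Z$ by $C(1+\operatorname{Var}\|\xi\|)/m$. This takes a non-uniform estimate for the density of a coordinate on the sphere, and a separate theorem on Gaussian scale mixtures [5, Sec.3–4]. Hu's recent Wasserstein bound for log-concave laws also treats the sphere and the radius separately [10, Sec.5].

E. and M. Meckes [11, Theorem 7] avoid density estimates by combining Stein's method [12] with infinitesimal rotations. Their explicit bound is of order $\big(1+\sqrt{\operatorname{Var}\|\xi\|^2}\big)/m$. This is only $m^{-1/2}$ when the variance is of order $m$, as (4) allows.

Our proofs are simpler in three respects.

1. The limit comes from a single identity. It needs no limit theorem on the sphere, no concentration estimate, no gamma function, and no derivative of $f$.
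2. The rate needs no density expansion, truncation, or theorem on mixtures.
3. Beyond basic measure theory, Sec.3 and 4 use only the *method of moments* [3, Theorems 30.1 and 30.2]: if all moments converge to those of a law with a finite moment generating function, then the distributions converge to that law.

## 3. THE GAUSSIAN LIMIT

We show that, under Assumption 1,

THEOREM 1. *the odd moments of $\sigma_m$ vanish, and for every $r\ge1$*

$$\mathsf E\,\sigma_m^{2r}=\mathsf E Z^{2r}\,\prod_{j=1}^r\frac{\alpha_m^2}{\alpha_{m+2j}^2}. \tag{5}$$

*If (3) holds, then $\sigma_m\to Z$ in distribution and with all moments. If (4) holds, then each moment has an error $O(1/m)$.*

*Proof.* The vector $X:=U_m(\omega-q')$ has the spherical density $f(\|x\|^2)/\nu_m$, and $\langle q,\omega-q'\rangle=\langle V_mq,X\rangle$. Hence $\sigma_m$ is distributed as $\alpha_mX_1$. The density of $X_1$ is the even function $g/\nu_m$, where

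$$g(y):=\int_{\mathbb R^{m-1}}f(y^2+\|x\|^2)\,dx .$$

Write $\mathbb R^{m+2r}=\mathbb R^{2r+1}\times\mathbb R^{m-1}$ and use polar coordinates in the first factor:

$$\nu_{m+2r}=\int_{\mathbb R^{2r+1}}g(\|z\|)\,dz=\kappa_r\int_{-\infty}^{\infty}y^{2r}g(y)\,dy=\kappa_r\,\nu_m\,\mathsf E X_1^{2r}. \tag{6}$$

The constant $\kappa_r$ depends only on $r$. For $f(s)=e^{-s/2}$ we have $\nu_m=(2\pi)^{m/2}$ and $X_1$ is standard Gaussian, so $\kappa_r=(2\pi)^r/\mathsf EZ^{2r}$. Thus, for every generator,

$$\frac{\mathsf EX_1^{2r}}{\mathsf EZ^{2r}}=\frac{\nu_{m+2r}}{(2\pi)^r\nu_m}=\prod_{j=1}^r\alpha_{m+2j}^{-2},$$

which is (5). The $j$-th factor in (5) equals $a_ma_{m+2}\cdots a_{m+2j-2}$. It tends to 1 under (3), and is $1+O(1/m)$ under (4). The method of moments finishes the proof. ∎

Finding a spherical constant by testing on the Gaussian is an old device, see e.g. [8]. Eq.(5) can also be recovered from the standard moment formulas for spherical laws [7]. The saving comes from (6), which reaches it without passing through the radius of $X$.

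## 4. THE RATE OF CONVERGENCE

No metric is specified for the corrections in [1]. Theorem 1 gives their order for moments, and we now obtain it in *total variation*,

$$d(W,Z):=\sup_A|\mathsf P(W\in A)-\mathsf P(Z\in A)|,$$

which controls all thresholds at once. This distance is also the supremum of $|\mathsf Eh(W)-\mathsf Eh(Z)|$ over continuous $h$ with $0\le h\le1$.

We use infinitesimal rotations as in [11], and iterate Stein's equation, an idea familiar from Barbour's expansions [2]. What gains the order $1/m$ here is that the second step rotates in a new coordinate plane. The error then contains a product of two factors, which averages to almost a square. We show that

THEOREM 2. *if $\xi$ is an orthogonally invariant random vector in $\mathbb R^m$, $m\ge3$, with $\mathsf E\xi_1^2=a$ and $\mathsf E\xi_1^4=3b<\infty$, then*

$$d(\xi_1,Z)\le|1-a|+2(1-2a+b)+\frac{4(1-2a+3b)}{m-2}. \tag{7}$$

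*In particular, under Assumption 1 and with an absolute constant $C$,*

$$d(\sigma_m,Z)\le C\Big(|a_m-1|+|a_{m+2}-1|+\frac1m\Big). \tag{8}$$

*This tends to zero under (3), and is $O(1/m)$ under (4).*

*Proof.* We first recall Stein's solution [12]. For bounded continuous $h$, let $\bar h:=h-\mathsf Eh(Z)$ and

$$u(x):=-\int_x^\infty\bar h(t)\,e^{(x^2-t^2)/2}\,dt=\int_{-\infty}^x\bar h(t)\,e^{(x^2-t^2)/2}\,dt ,$$

so that $u'-xu=\bar h$. For $x\ge0$, the first formula expresses $-xu(x)$ as an integral of $\bar h$ against a nonnegative weight of mass at most $\int_x^\infty te^{(x^2-t^2)/2}dt=1$. The second formula does the same for $x\le0$. Since $\inf\bar h\le0\le\sup\bar h$, it follows that $-xu(x)\in[\inf\bar h,\sup\bar h]$. Hence $u$ is bounded, and the continuous function $Th:=u'$ satisfies

$$|Th|\le\sup h-\inf h. \tag{9}$$

Next, put $Y_j:=1-\xi_j^2$, and let $(G,j)$ be either $(1,2)$ or $(Y_2,3)$. A rotation in the $(1,j)$-plane preserves both $G$ and the law of $\xi$, so

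$$\mathsf E\big[G\;u(\xi_1\cos\theta+\xi_j\sin\theta)\,(\xi_j\cos\theta-\xi_1\sin\theta)\big]$$

does not depend on $\theta$. We may differentiate under the expectation, because $u$ and $u'$ are bounded and fourth moments are finite. At $\theta=0$ this gives $\mathsf E[G\,\xi_1u(\xi_1)]=\mathsf E[G\,\xi_j^2u'(\xi_1)]$, that is,

$$\mathsf E\big[G\,\bar h(\xi_1)\big]=\mathsf E\big[G\,Y_j\,Th(\xi_1)\big]. \tag{10}$$

Now let $0\le h\le1$. Apply (10) to $h$ with $(G,j)=(1,2)$, and then to $Th$ with $(G,j)=(Y_2,3)$:

$$\mathsf E\bar h(\xi_1)=\mathsf E\big[Y_2\,Th(\xi_1)\big]=(1-a)\,\mathsf E\,Th(Z)+\mathsf E\big[Y_2Y_3\,T^2h(\xi_1)\big]. \tag{11}$$

By (9), $|Th|\le1$ and $|T^2h|\le2$. By symmetry of the coordinates, $Y_2Y_3$ in (11) may be replaced by the average of $Y_iY_j$ over distinct $i,j\ge2$, which is

$$B:=\frac{\big(\sum_{j\ge2}Y_j\big)^2-\sum_{j\ge2}Y_j^2}{(m-1)(m-2)}.$$

Changing the minus sign to a plus gives an upper bound for $|B|$. Therefore

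$$d(\xi_1,Z)\le|1-a|+2\,\mathsf E|B|\le|1-a|+2\,\mathsf E[Y_2Y_3]+\frac{4\,\mathsf EY_2^2}{m-2}.$$

The variable $(\xi_2+\xi_3)/\sqrt2$ has the law of $\xi_1$, and comparing fourth moments gives $\mathsf E\xi_2^2\xi_3^2=b$. So $\mathsf E[Y_2Y_3]=1-2a+b$ and $\mathsf EY_2^2=1-2a+3b$, which proves (7).

For $\xi=\alpha_mX$, Eq.(5) gives $a=a_m$ and $b=a_m^2a_{m+2}$. If $a_m,a_{m+2}\le2$, then (8) follows from (7). Otherwise it follows from $d\le1$. ∎

For $a=1$, and apart from its explicit constants, (7) is a consequence of the stronger theorem of [4]. Our contribution here is the proof.

## 5. WHICH GENERATORS QUALIFY?

The proofs of the limit and the rate are now complete. The appendices compare them with the claims in [1].

### 5.1 The Ratio Condition Is Needed

In App.A we give a bounded, non-increasing generator with $\nu_m=O(m!)$ whose scores converge, along a subsequence, to a mixture of two different Gaussians. Hence (2) implies neither (3) nor the Gaussian limit.

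In App.B we show that the Gaussian limit implies (3). We also recover the pointwise convergence of densities asserted in [1], with the rate $1/m$ under (4).

### 5.2 What Growth Does Give

For the rate, [1] takes $\nu_m$ to be a positive multiple of $(m!)^k$ plus $O((m!)^k)$. Read literally, this is just (2) again. Read as a two-sided estimate, it is a special case of

$$\nu_m\asymp c^m\,m^\beta\,(m!)^k\qquad(c>0,\ \ \beta,k\in\mathbb R), \tag{12}$$

where $\asymp$ means that the quotient stays between two positive constants. In App.C we show that (12) implies (4). This covers both examples of [1], the Gaussian ($k=0$) and the uniform ellipsoid ($k=-1/2$). We also show there that under (2) alone the rate $1/m$ survives in a summed form, and the limit holds along a set of dimensions of density one.

## 6. CONCLUSIONS

In the elliptical model of [1], the normalized score has a standard Gaussian limit exactly when $a_m\to1$. Sufficiency takes one change of variables, and two uses of one rotation identity give the rate $1/m$ when $a_m=1+O(1/m)$. The one-sided growth bound in the original statement has to be replaced, for example by its two-sided form (12).

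## APPENDIX

## A. NON-GAUSSIAN LIMIT UNDER THE GROWTH BOUND

Consider the bounded, non-increasing generator given by

$$f(x^2):=\sum_{j\ge0}2^{-2^j}\,\mathbf 1\{x\le2^j\},\qquad x\ge0 .$$

We show that, for this generator,

THEOREM 3. *$\nu_m=O(m!)$, but along $m=2^J$ the law of $\sigma_m$ converges to the equal mixture of two centered Gaussians with variances $5/8$ and $5/2$.*

*Proof.* Let $v_n$ be the volume of the unit ball in $\mathbb R^n$, so that $v_{n+2}=2\pi v_n/(n+2)$. Then

$$\nu_n=v_nA_n,\qquad A_n:=\sum_{j\ge0}2^{\,jn-2^j}.$$

The inequality $x^n\le2^nn!\,e^{x/2}$ at $x=2^j$, together with $\sqrt e<2$, gives $A_n=O(2^nn!)$. As $2^nv_n\to0$, we get $\nu_n=O(n!)$.

Let $m=2^J\to\infty$ and fix an integer $s$. In $A_{m+s}$, the ratio of term $j+1$ to term $j$ is $2^{m+s-2^j}$. This is at least $2^{m/2+s}$ for $j<J$, equal to $2^s$ for $j=J$, and at most $2^{s-m}$ for $j>J$. So the terms $J$ and $J+1$ dominate:

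$$A_{m+s}\sim2^{J(m+s)-m}\,(1+2^s).$$

Since $(v_{m-2}/v_m)^r\,v_{m+2r}/v_m\to1$, Eq.(5) yields

$$\frac{\mathsf E\sigma_m^{2r}}{\mathsf EZ^{2r}}=\Big(\frac{\nu_{m-2}}{\nu_m}\Big)^r\frac{\nu_{m+2r}}{\nu_m}\longrightarrow\Big(\frac58\Big)^r\frac{1+4^r}{2}=\frac12\Big(\frac58\Big)^r+\frac12\Big(\frac52\Big)^r .$$

The moments thus converge to those of the stated mixture, and the method of moments applies. ∎

## B. DENSITIES AND THE CONVERSE

Let $\varphi$ be the density of $Z$. We show that, under Assumption 1,

THEOREM 4. *if $\sigma_m\to Z$ in distribution, then (3) holds. Under (3), the $\sigma_m$ have densities $p_m$ that converge pointwise to $\varphi$. Under (4), $|p_m(y)-\varphi(y)|=O\big((1+|y|)/m\big)$ uniformly in $y$.*

*Proof.* Take $X$ and $g$ from Sec.3, and let $W_m:=\alpha_{m+2}X_1$, which is distributed as $\sigma_m/\sqrt{a_m}$. In dimension $m+2$, the function $g(y)$ is replaced by

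$$\int_{\mathbb R^2}g\big(\sqrt{y^2+\|z\|^2}\big)\,dz=2\pi\int_{|y|}^\infty s\,g(s)\,ds .$$

Dividing by $\nu_{m+2}$ and rescaling by $\alpha_{m+2}$ gives

$$p_{m+2}(y)=\mathsf E\big[W_m\mathbf 1\{W_m>|y|\}\big]. \tag{13}$$

This is an integrated form of the differential relation in [1]. It says that $\sigma_{m+2}$ has the zero bias law [9] of $W_m$.

Integrating (13) against $s\cos(sy)$ gives $s\,\mathsf E\cos(s\sigma_{m+2})=\mathsf E[W_m\sin(sW_m)]$, and hence

$$\mathsf E\cos(tW_m)=1-\int_0^ts\,\mathsf E\cos(s\sigma_{m+2})\,ds .$$

If $\sigma_m\to Z$, the right-hand side tends to $e^{-t^2/2}$. As $W_m$ is symmetric, $W_m\to Z$ by Lévy's continuity theorem. The medians of $|W_m|$ and of $\sqrt{a_m}\,|W_m|$ then both converge to the median of $|Z|$, which is positive. So $a_m\to1$.

For the densities, note that $\varphi(y)=\mathsf E[Z\mathbf 1\{Z>|y|\}]$, and put $\Delta:=p_{m+2}-\varphi$. By (13), for $0\le t\le1$,

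$$|\Delta(y)-\Delta(t)|\le\max(1,|y|)\,d(W_m,Z).$$

Averaging over $t$, and using $\big|\int_0^1\Delta\big|\le d(\sigma_{m+2},Z)$, we find

$$|\Delta(y)|\le d(\sigma_{m+2},Z)+\max(1,|y|)\,d(W_m,Z).$$

Eq.(8) bounds the first distance. Eq.(7), with $a=1$ and $b=a_{m+2}$, bounds the second. Both tend to zero under (3), and both are $O(1/m)$ under (4). ∎

## C. GAUSSIAN LIMITS FROM GROWTH

We show that, under Assumption 1,

THEOREM 5. *the two-sided bound (12) implies (4). The one-sided bound (2) implies*

$$\sum_{m=3}^Nd(\sigma_m,Z)=O(\log N), \tag{14}$$

*and hence $\sigma_m\to Z$ along a set of dimensions of density one.*

*Proof.* With $v_n$ as in App.A, put

$$L(n):=\log\frac{\nu_n}{nv_n}=\log\int_0^\infty x^{n-1}f(x^2)\,dx .$$

This sequence is convex by the Cauchy–Schwarz inequality. The recursion for $v_n$ gives

$$a_m=\Big(1-\frac2m\Big)e^{\delta_m},\qquad\delta_m:=L(m+2)-2L(m)+L(m-2)\ge0. \tag{15}$$

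Assume (12). Let $D:=\log(R/R')$, where $R$ and $R'$ are independent copies of $\|X\|$. For integers $0\le\ell<m$,

$$\mathsf E\cosh(\ell D)=\mathsf ER^\ell\,\mathsf ER^{-\ell}=e^{L(m+\ell)-2L(m)+L(m-\ell)}. \tag{16}$$

By Stirling's formula, $L(n)=\psi(n)+O(1)$ for a function of the form $\psi(x)=c_1x\log x+c_2x+c_3\log x$. Since $\psi''(x)=O(1/x)$, the quantity (16) stays bounded for $\ell=\lfloor\sqrt m\rfloor$. The power series of $\cosh$ shows that $(\cosh(\ell D)-1)/\ell^2$ is non-decreasing in $\ell>0$. So, for $m\ge4$ and this choice of $\ell$,

$$0\le e^{\delta_m}-1=\mathsf E\cosh(2D)-1\le\frac4{\ell^2}\big(\mathsf E\cosh(\ell D)-1\big)=O(1/m).$$

Together with (15), this is (4).

Now assume only (2), and let $C'$ denote constants that may depend on $f$. For $n\ge2$ we have $L(n)\le C'n\log n$, while convexity gives $L(n)\ge-C'n$. By convexity again,

$$L(n+1)-L(n)\le\frac{L(2n)-L(n)}n\le C'\log n .$$

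With $s_n:=L(n+2)-L(n)$, it follows that

$$\sum_{m=3}^N\delta_m=s_N+s_{N-1}-s_2-s_1=O(\log N).$$

Moreover, $d(\sigma_m,Z)\le C'(\delta_m+\delta_{m+2}+1/m)$. This follows from (8) and (15) when $\delta_m+\delta_{m+2}\le1$, and from $d\le1$ otherwise. Summing over $m$ proves (14). Finally, by (14), at most $O(\sqrt N\log N)$ of the dimensions $m\le N$ have $d(\sigma_m,Z)>m^{-1/2}$. ∎
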